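# Existence and Finite Horizon Approximation for Discounted Problems without a Summability Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study feasible discounted problems in discrete time with finite dimensional states and lower semicontinuous costs. The convergence theorems of Flåm and Wets assume both Grinold's growth condition and that every feasible trajectory has finite present value. We show that the first assumption implies the second, extend the growth condition to states of either sign, and obtain subsequential convergence of solutions in norm. For stationary sublinear costs, the extended condition is also necessary if existence of summable solutions and convergence of the lower bounds are to survive penalization of the constraints and small linear perturbations. Under a weaker, nonconvex condition, optimal solutions exist and can be approximated by lowering the discount factor gradually to zero. A further recourse assumption gives geometric convergence of the values.

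## 1. INTRODUCTION

A planner who discounts the future and sees no natural final date faces a problem P of the following form:

$$\text{minimize } F(x):=\limsup_{T\to\infty}S_T(x),\qquad S_T(x):=\sum_{t=1}^T\alpha^{t-1}f_t(x_{t-1},x_t), \tag{1.1}$$

over trajectories $x=(x_t)_{t\ge1}$ in $\mathbb R^n$. The initial state $x_0$ and the factor $\alpha\in(0,1)$ are given, and each $f_t:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc). We put $S_0=0$ and $V=\inf F$, and call $x$ *feasible* if $F(x)<+\infty$. With $|\cdot|$ the Euclidean norm, the trajectories of finite present value form the space

$$\ell^1_n(\alpha)=\Big\{x:\ \|x\|:=\sum_{t\ge1}\alpha^t|x_t|<\infty\Big\}.$$

Building on Grinold's work on stationary models with linear dynamics [2], [3], Flåm and Wets [1] bracket $V$ between the values of two finite horizon problems. Their main results, Theorems 6.2 and 6.4, assert convergence of these values and componentwise subsequential convergence of the solutions. They assume nonnegative states, Grinold's growth condition and, in addition, that all feasible trajectories lie in $\ell^1_n(\alpha)$. They verify the last property only for trajectories with at most exponential growth or with convergent normalized averages. After their Lemma 5.1 they state that the growth condition would not suffice in general. (We have consulted, and cite by number, the 1984 version of [1].)

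We improve these theorems in four ways.

First, Grinold's condition does suffice. It gives $F(x)\ge c\|x\|-C$, with $c>0$, for every trajectory. The summability hypothesis can therefore be deleted, and the solutions converge along subsequences in norm. The upper bounds still need a sustainability assumption, but only along one optimal trajectory.

Second, we remove the sign constraint by adding to Grinold's condition an eigenvalue test that is vacuous for nonnegative states. For stationary sublinear costs the extended condition is necessary and sufficient for a stable form of the conclusions (Theorem 7.1).

Third, we prove existence under a strictly weaker *valuation condition* that involves no convexification. Under this condition we construct convergent approximates with no terminal criterion: the discount factor is lowered linearly to zero over a fixed, sufficiently large number of periods. This works even in cases where every ordinary truncation with two or more periods has value $-\infty$.

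Fourth, if every reachable state has a continuation of suitably bounded cost, the values converge geometrically. For the upper bounds that continuation must be stationary.

Flåm and Fougères [4] show that minimizing sequences accumulate at optimal solutions when the level sets are assumed to be norm bounded. Here such boundedness is derived from the data. Existence theorems that bound the attainable growth rate, such as that of Le Van and Morhaim [5], use hypotheses of the type (2.1) below, which imply the valuation condition. At a single discount factor, that condition is a dissipation inequality of the kind studied in [6], [7]. We use it at all factors in $[0,\alpha]$, with storage functions that may be unbounded in both directions.

Tapered weights were used against end effects in undiscounted predictive control by Schwenkel et al. [8], [9]. Our key estimate borrows the frozen coefficient idea from slowly varying systems [10]. Eigenvalue tests for convex processes appear in [11], [12]. The contraction argument behind the rate is familiar from relaxed dynamic programming [13].

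Section 2 gives examples and Section 3 the assumptions. Section 4 introduces the approximates and proves the key estimate. Existence is treated in Section 5, convergence in Section 6, and necessity in Section 7.

## 2. SOME EXAMPLES

**a) Nonnegative states.** The model of [1] has $x_t\ge0$ for all $t\ge0$. It takes the form (1.1) once the indicator function of $\mathbb R^{2n}_+$ is added to each $f_t$.

**b) Bounded growth rates.** Let $\psi\ge1$ be continuous, with $\psi(z)\to\infty$ as $|z|\to\infty$. Suppose there are $C\ge0$ and $0<\kappa<1/\alpha$ such that, on each $\operatorname{dom}f_t$,

$$\psi(z)\le\kappa\psi(y)+C,\qquad f_t(y,z)\ge-C\psi(y). \tag{2.1}$$

An instance is $f_t(y,z)=-\sqrt{qy-z}$ on $0\le z\le qy$, with $\psi(z)=1+\sqrt{|z|}$ and $0<\alpha\sqrt q<1$.

**c) Linear regulators.** Here the states have no sign, and

$$f_t(y,z)=|Ey|^2+\inf\{|u|^2:\ z=Ay+Bu\}. \tag{2.2}$$

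**d) A project with a deferred cost.** Let $n=2$, $\alpha=1/2$, $x_0=0$, $0<\varepsilon<1$, and

$$f_t(y,z)=\begin{cases}(1+\varepsilon)z_1-8y_1+16y_2&\text{if } y,z\ge0,\ z_2=y_1,\\+\infty&\text{otherwise.}\end{cases} \tag{2.3}$$

A unit of the project costs $1+\varepsilon$, returns 8 one period later, and requires an outlay of 16 in the period after that. For $T\ge2$, a unit started at time $T-1$ contributes $\alpha^{T-2}(\varepsilon-3)<0$ to $S_T$. Thus $\inf S_T=-\infty$, and (2.1) fails for every $\psi$.

## 3. ASSUMPTIONS

**3.1 ASSUMPTION. Properness.** *P has a feasible trajectory.*

Let $h$ be a proper lsc convex function on $\mathbb R^{2n}$, with conjugate $h^*$. Its recession function $\rho=\operatorname{rc}h$ is the support function of $D=\operatorname{dom}h^*$ [14, Theorem 13.3]. Put

$$L=\{w:\ \rho(w)+\rho(-w)=0\}. \tag{3.1}$$

A vector $w$ lies in $L$ exactly when $\langle\cdot,w\rangle$ is constant on $D$. Hence $L$ is a subspace, and $L^\perp$ is the subspace parallel to the affine hull of $D$.

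**3.2 ASSUMPTION. Growth condition.** *There is a proper lsc convex $h$, with $h\le f_t$ for all $t$, such that*

*(i) $\rho(sz,z)>0$ for all $s\in[0,\alpha]$ and $z\in\mathbb R^n\setminus\{0\}$;*

*(ii) $(sz,z)\notin L+iL$ for all complex $s$ with $|s|\le\alpha$ and all $z\in\mathbb C^n\setminus\{0\}$.*

In Example a, add the indicator of $\mathbb R^{2n}_+$ to the function $h$ of [1]. Then $L=\{0\}$, so (ii) is vacuous, and (i) is exactly Grinold's condition [1, Assumption 3.2]. In Example c, $\rho$ is the indicator of $\{(y,Ay):Ey=0\}$, and the assumption is detectability of $(E,\alpha A)$. In Example d it holds with $h=f_t$, because $\rho(sz,z)$ is finite only if $z\ge0$ and $z_2=sz_1$, and then equals $((1-4s)^2+\varepsilon)z_1$.

**3.3 ASSUMPTION. Valuation condition.** *There is a continuous $\psi:\mathbb R^n\to[1,\infty)$, with $\psi(z)\to\infty$ as $|z|\to\infty$, having the following property. For each $s\in[0,\alpha]$ there are $\lambda_s:\mathbb R^n\to\mathbb R$ and $\delta_s,M_s>0$ such that $|\lambda_s|\le M_s\psi$ and*

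$$f_t(y,z)\ge\lambda_s(y)-s\lambda_s(z)+\delta_s\psi(z)\quad\text{for all }t,y,z. \tag{3.2}$$

In Example b, take $\lambda_s=-C_1\psi-C_2$ with $C_1>C$ and $C_2>0$. On $\operatorname{dom}f_t$,

$$f_t(y,z)-\lambda_s(y)+s\lambda_s(z)\ge\Big(\frac{C_1-C}{\kappa}-\alpha C_1\Big)\psi(z)+(1-\alpha)C_2-\frac{(C_1-C)C}{\kappa}.$$

Choosing first $C_1$ and then $C_2$ large gives (3.2). If $\alpha\sqrt q<1\le\alpha q$, the square root model thus satisfies Assumption 3.3, while it violates Assumption 3.2(i) at $s=1/q$. The following implication is therefore strict.

**3.4 PROPOSITION.** *Assumption 3.2 implies Assumption 3.3 with $\psi=1+|\cdot|$. The $\lambda_s$ can be chosen concave, and such that (3.2) holds with $h$ in place of $f_t$.*

PROOF. Fix $s\in[0,\alpha]$ and let $J(p,q)=sp+q$. The support function of $JD$ is $z\mapsto\rho(sz,z)$, which by (i) is positive for $z\ne0$. Hence $0$ is interior to $JD$. Linear maps commute with relative interiors of convex sets [14, Theorem 6.6], so $\operatorname{ri}D$ contains a point $a=(p,-sp)$.

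Since $h^*$ is continuous relative to $\operatorname{ri}D$, there are $\eta,C>0$ such that $h^*(a+u)\le C$ for $u\in L^\perp$, $|u|\le\eta$. Maximizing Fenchel's inequality over these $u$ gives

$$h(y,z)\ge\langle p,y-sz\rangle+\eta\operatorname{dist}((y,z),L)-C. \tag{3.3}$$

So far only (i) has been used.

The subspace $L$ contains no $(0,z)$ with $z\ne0$, so $L=\{(y,Ay):Ey=0\}$ for some square matrices $A,E$. By (ii) with $s=1/\mu$, no complex $v\ne0$ satisfies $Av=\mu v$, $Ev=0$ and $|\mu|\ge1/\alpha$. Hautus's detectability criterion [15] states that in this case some real matrix $H$ makes the spectral radius of $A'=A+HE$ smaller than $1/\alpha$.

Choose $\beta>\alpha$ so that $\beta A'$ has spectral radius less than 1. The norm $|y|_*=\sum_{k\ge0}|(\beta A')^ky|$ satisfies $\beta|A'y|_*\le|y|_*$. The linear map $(y,z)\mapsto z-A'y$ vanishes on $L$, so for some $C_1>0$,

$$\beta|z|_*-|y|_*\le\beta|z-A'y|_*\le C_1\operatorname{dist}((y,z),L). \tag{3.4}$$

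Put $\varepsilon=\eta/C_1$ and

$$\lambda_s(y)=\langle p,y\rangle-\varepsilon|y|_*-\frac{C+1}{1-\alpha}.$$

This function is concave and of linear growth. By (3.3) and (3.4),

$$h(y,z)-\lambda_s(y)+s\lambda_s(z)\ge\varepsilon(\beta-\alpha)|z|_*+1.\qquad\square$$

**3.5 LEMMA.** *In Assumption 3.3 one can choose the $\lambda_s$ so that $\delta_s=\delta$ is independent of $s$ and, for a single constant $M$,*

$$|\lambda_s|\le M\psi,\qquad|\lambda_s-\lambda_{s'}|\le M|s-s'|\,\psi. \tag{3.5}$$

*The additional properties in Proposition 3.4 are preserved.*

PROOF. The function $\lambda_r$ satisfies (3.2) at the factor $s$, with margin $\delta_r/2$, whenever $|s-r|<\delta_r/(2M_r)$. Cover $[0,\alpha]$ by finitely many such intervals, with centers $r_j$, and take a subordinate Lipschitz partition of unity $(\chi_j)$. Inequality (3.2) is affine in $\lambda$, so the functions $\sum_j\chi_j(s)\lambda_{r_j}$ have all the required properties, with $\delta=\min_j\delta_{r_j}/2$. □

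From now on the $\lambda_s$ are chosen in this way. Whenever Assumption 3.2 is in force, $\psi=1+|\cdot|$ and the $\lambda_s$ have the properties in Proposition 3.4. We set

$$N_0=2M/\delta,\qquad c=(1-\alpha)\delta/2,\qquad g_T=\sup_{t\ge T}f_t.$$

The next assumption is used only for the upper bounds. It follows from [1, Assumption 3.4] once existence is known.

**3.6 ASSUMPTION. Sustainability.** *Some optimal solution $x$ of P satisfies*

$$\liminf_{T\to\infty}\alpha^{T-1}g_T(x_{T-1},x_{T-1})\le0. \tag{3.6}$$

The last assumption is used only for the rates.

**3.7 ASSUMPTION. Recourse.** *There is $K\ge0$ such that, whenever $m\ge1$ and $S_m(x)<\infty$, some trajectory $x'$ agrees with $x$ up to time $m$ and satisfies*

$$S_k(x')\le S_m(x)+K\alpha^m\psi(x_m)\quad\text{for all }k\ge m. \tag{3.7}$$

Remaining at $x_m$ provides such a continuation if

$$g_{m+1}(x_m,x_m)\le(1-\alpha)K\psi(x_m)\quad\text{whenever }m\ge1,\ S_m(x)<\infty. \tag{3.8}$$

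## 4. FINITE HORIZON APPROXIMATES

We first recall the two families of [1]. Let $h_T$ be lsc convex functions with $h\le h_T\le h_{T+1}$ and $h_T\le f_T$. In [1], $h_T$ is the closed convex hull of $\inf_{t\ge T}f_t$, to which we add the indicator of the orthant. The *lower approximate* $P_T$ minimizes

$$F_T(x)=S_{T-1}(x)+\frac{\alpha^{T-1}}{1-\alpha}\,h_T\big((1-\alpha)x_{T-1}+\alpha x_T,\ x_T\big). \tag{4.1}$$

The *upper approximate* $P^T$, in which we set $x_T=x_{T-1}$, minimizes

$$F^T(x)=S_{T-1}(x)+\frac{\alpha^{T-1}}{1-\alpha}\,g_T(x_{T-1},x_{T-1}). \tag{4.2}$$

Their values are $V_T$ and $V^T$.

The third family uses only finitely many of the $f_t$. For integers $T,N\ge1$ define

$$\gamma_t=\alpha\min\Big\{1,\frac{T+N-t}{N}\Big\},\qquad\omega_1=1,\qquad\omega_{t+1}=\gamma_t\omega_t\qquad(1\le t\le T+N).$$

The *tapered approximate* $Q_{T,N}$, with value $W_{T,N}$, minimizes

$$G_{T,N}(x)=\sum_{t=1}^{T+N}\omega_tf_t(x_{t-1},x_t). \tag{4.3}$$

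The ratios $b_t=\omega_t/\alpha^{t-1}$ equal 1 for $t\le T+1$ and then decrease strictly to $b_{T+N+1}=0$. Summation by parts shows that $G_{T,N}$ is a convex combination of partial sums:

$$G_{T,N}(x)=\sum_{k=T+1}^{T+N}(b_k-b_{k+1})S_k(x). \tag{4.4}$$

By Example d, the individual partial sums need not be bounded below. Their average (4.4) is nevertheless coercive.

**4.1 LEMMA.** *Suppose Assumption 3.3 holds and $N\ge N_0$. Then for all $x$ and $0\le m\le T$,*

$$G_{T,N}(x)\ge S_m(x)-M\alpha^m\psi(x_m)+\frac\delta2\sum_{t=m+1}^{T+N}\omega_t\psi(x_t). \tag{4.5}$$

PROOF. In period $t$, apply (3.2) with $s=\gamma_t$ and multiply by $\omega_t$:

$$\omega_tf_t(x_{t-1},x_t)\ge\omega_t\lambda_{\gamma_t}(x_{t-1})-\omega_{t+1}\lambda_{\gamma_t}(x_t)+\delta\omega_t\psi(x_t).$$

Sum over $m<t\le T+N$. Since $\omega_{m+1}=\alpha^m$ and $\omega_{T+N+1}=0$, the terms containing $\lambda$ add up to

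$$\alpha^m\lambda_{\gamma_{m+1}}(x_m)+\sum_{t=m+1}^{T+N-1}\omega_{t+1}\big(\lambda_{\gamma_{t+1}}(x_t)-\lambda_{\gamma_t}(x_t)\big).$$

By (3.5), the first term is at least $-M\alpha^m\psi(x_m)$. The summand of index $t$ has absolute value at most $\omega_t(M/N)\psi(x_t)\le(\delta/2)\omega_t\psi(x_t)$. □

This is where the whole interval $[0,\alpha]$ is needed. It lets us move the discount factor slowly to zero, where the terminal term disappears.

## 5. EXISTENCE AND COMPACTNESS

Write $R_m(x)=\sum_{t>m}\alpha^t\psi(x_t)$.

**5.1 THEOREM. Summability.** *Under Assumption 3.3, every trajectory $x$ satisfies*

$$F(x)\ge S_m(x)-M\alpha^m\psi(x_m)+cR_m(x)\quad\text{for all }m\ge0. \tag{5.1}$$

*If $x$ is feasible, then $R_0(x)<\infty$ and $S_T(x)$ converges to the finite number $F(x)$. In particular, under Assumption 3.2,*

$$F(x)\ge c\|x\|-M(1+|x_0|),$$

*and every feasible trajectory belongs to $\ell^1_n(\alpha)$.*

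PROOF. Fix $N\ge N_0$. By (4.4), $F(x)\ge\limsup_TG_{T,N}(x)$. In (4.5), discard the terms with $t>T$ and let $T\to\infty$. This gives (5.1).

For feasible $x$, the case $m=0$ shows that $F(x)$ and $R_0(x)$ are finite. By (3.2), the sequence $S_T(x)+\alpha^T\lambda_\alpha(x_T)$ is nondecreasing. Moreover $|\alpha^T\lambda_\alpha(x_T)|\le M\alpha^T\psi(x_T)\to0$. Hence $S_T(x)$ converges. □

The proofs in [1] continue with weak compactness of the level sets of $F$ in $\ell^1_n(\alpha)$. We cannot use that step, because it fails in general. Take $n=1$ and $f_t(y,z)=z$ on $\mathbb R^2_+$. The level set $\{F\le1\}$ contains the trajectories whose only nonzero entry is $x_k=\alpha^{1-k}$. They tend to zero componentwise, while the continuous linear functional $\sum_t\alpha^{t-1}x_t$ stays equal to 1. So no subsequence converges weakly. What we prove instead is compactness of asymptotically optimal sequences.

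For trajectories with $R_0<\infty$, say that $x^\nu\to x$ *strongly* if

$$x^\nu_t\to x_t\ \text{ for each }t,\qquad\sum_{t\ge1}\alpha^t|\psi(x^\nu_t)-\psi(x_t)|\to0.$$

This is equivalent to componentwise convergence together with $\lim_m\limsup_\nu R_m(x^\nu)=0$. For $\psi=1+|\cdot|$ it is norm convergence in $\ell^1_n(\alpha)$.

**5.2 LEMMA.** *Suppose Assumptions 3.1 and 3.3 hold. Let $T_\nu\to\infty$, and let trajectories $x^\nu$ and real numbers $v_\nu$ satisfy $\limsup v_\nu\le V$ and*

$$v_\nu\ge S_m(x^\nu)-M\alpha^m\psi(x^\nu_m)+cR_m(x^\nu)\quad\text{for }0\le m<T_\nu. \tag{5.2}$$

*Then $v_\nu\to V$, and every subsequence of $(x^\nu)$ has a further subsequence converging strongly to an optimal solution of P.*

PROOF. The value $V$ is finite by Assumption 3.1 and Theorem 5.1. The case $m=0$ of (5.2) shows that $v_\nu$ and $R_0(x^\nu)$ are bounded. From any subsequence we can therefore extract, diagonally, one along which $v_\nu\to v\le V$ and $x^\nu_t\to x_t$ for all $t$. Fatou's lemma gives $R_0(x)<\infty$, so $\alpha^m\psi(x_m)\to0$.

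Along this subsequence let $r=\inf_m\limsup_\nu R_m(x^\nu)\ge0$. Since $S_m$ is lsc, (5.2) yields

$$v\ge S_m(x)-M\alpha^m\psi(x_m)+cr\quad\text{for every }m.$$

Taking the upper limit in $m$, we get

$$V\ge v\ge F(x)+cr\ge V+cr.$$

Thus $v=V$, $x$ is optimal, and $r=0$, so the convergence is strong. As the initial subsequence was arbitrary, $v_\nu\to V$. □

**5.3 THEOREM. Existence.** *Under Assumptions 3.1 and 3.3, P has an optimal solution, and every minimizing sequence has a subsequence converging strongly to an optimal solution. Under Assumptions 3.1 and 3.2, the optimal solutions form a nonempty norm compact subset of $\ell^1_n(\alpha)$.*

PROOF. By (5.1), Lemma 5.2 applies to any minimizing sequence, with $v_\nu=F(x^\nu)$. In particular it applies to any sequence of optimal solutions. □

## 6. CONVERGENCE OF FINITE HORIZON APPROXIMATES

With a decision vector $x$ of $P_T$, $P^T$ or $Q_{T,N}$ we associate the trajectory $\bar x$ given by $\bar x_t=x_{\min\{t,T\}}$. All three approximates satisfy the same estimate as P.

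**6.1 PROPOSITION.** *Let $\Phi=F_T$ under Assumption 3.2, or let $\Phi$ be $F^T$ or $G_{T,N}$, with $N\ge N_0$, under Assumption 3.3. Then*

$$\Phi(x)\ge S_m(x)-M\alpha^m\psi(x_m)+cR_m(\bar x)\quad\text{for }0\le m<T. \tag{6.1}$$

*If $\inf\Phi<+\infty$, the infimum is attained.*

PROOF. For $F^T$, apply (5.1) to $\bar x$ and use $F^T(x)\ge F(\bar x)$. For $G_{T,N}$, use (4.5) and

$$(1-\alpha)R_m(\bar x)\le\sum_{t=m+1}^T\alpha^t\psi(x_t).$$

For $F_T$, let $y=(1-\alpha)x_{T-1}+\alpha x_T$. Since (3.2) holds for $h$ and $\lambda_\alpha$ is concave,

$$h_T(y,x_T)\ge\lambda_\alpha(y)-\alpha\lambda_\alpha(x_T)+\delta\psi(x_T)\ge(1-\alpha)\lambda_\alpha(x_{T-1})+\delta\psi(x_T).$$

Combine this with (3.2) at $s=\alpha$ for the periods $m<t<T$. The terms in $\lambda_\alpha$ telescope, leaving

$$F_T(x)\ge S_m(x)+\alpha^m\lambda_\alpha(x_m)+\delta\sum_{t>m}\alpha^{t-1}\psi(\bar x_t),$$

which implies (6.1).

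Finally, each $\Phi$ is lsc, and its level sets are bounded by (6.1) or (4.5) with $m=0$. □

The next inequalities are those of [1, Section 4]. Theorem 5.1 supplies the summability that they require.

**6.2 PROPOSITION.** *Always $V\le V^{T+1}\le V^T$. Under Assumptions 3.1 and 3.2, $V_T\le V_{T+1}\le V$, and every feasible $x$ satisfies*

$$F_T(x_1,\dots,x_{T-1},z_T)\le F(x),\qquad z_T:=(1-\alpha)\sum_{t\ge T}\alpha^{t-T}x_t. \tag{6.2}$$

PROOF. The first assertion follows by stationary continuation, since $g_T$ majorizes $g_{T+1}$ and all $f_t$ with $t\ge T$.

For feasible $x$, the series $z_T$ and the cost series converge by Theorem 5.1. The mean of the pairs $(x_{t-1},x_t)$, $t\ge T$, with weights $(1-\alpha)\alpha^{t-T}$, is $((1-\alpha)x_{T-1}+\alpha z_T,z_T)$. Apply Jensen's inequality for $h_T$ to the normalized finite sums, use $h_T\le f_t$, and pass to the limit by lower semicontinuity. This proves (6.2), and hence $V_T\le V$.

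Given $x_1,\dots,x_{T+1}$, put $u=(1-\alpha)x_T+\alpha x_{T+1}$. Then

$$((1-\alpha)x_{T-1}+\alpha u,\ u)=(1-\alpha)(x_{T-1},x_T)+\alpha(u,x_{T+1}).$$

Convexity of $h_T$ gives $F_T(x_1,\dots,x_{T-1},u)\le F_{T+1}(x)$, so $V_T\le V_{T+1}$. □

**6.3 THEOREM. Convergence.** *Suppose P is proper (Assumption 3.1).*

*(a) Under Assumption 3.2, $V_T\uparrow V$.*

*(b) Under Assumption 3.3, $W_{T,N_T}\to V$ for any integers $N_T\ge N_0$.*

*(c) Under Assumptions 3.3 and 3.6, $V^T\downarrow V$.*

*In each case the approximates have optimal solutions, for all large $T$ in case (c). If $x^T$ is $\varepsilon_T$-optimal for the $T$-th approximate and $\varepsilon_T\to0$, then every subsequence of $(\bar x^T)$ has a further subsequence converging strongly to an optimal solution of P. Under Assumption 3.2 this is convergence in the norm of $\ell^1_n(\alpha)$.*

*Conversely, every optimal solution $x$ of P is the strong limit of such a sequence, provided in case (c) that $x$ satisfies (3.6) with $\limsup$ in place of $\liminf$.*

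PROOF. Let $x$ be optimal for P, chosen in case (c) to satisfy (3.6). By Theorem 5.1, $S_k(x)\to V$. The upper limit of the approximate values is then at most $V$:

- in case (a), by (6.2);
- in case (b), because $G_{T,N_T}(x)\to V$ by (4.4);
- in case (c), because $V^T$ is nonincreasing and $\liminf_TF^T(x)\le V$.

The values in (a) and (b) are less than $+\infty$ for every $T$, and those in (c) for large $T$. Proposition 6.1 gives attainment.

Let $v_T$ be the objective value of $x^T$. Then $\limsup v_T\le V$, and (6.1) is hypothesis (5.2) for $\bar x^T$. Lemma 5.2 gives the assertion about subsequences and shows that $v_T\to V$. The optimal values lie in $[v_T-\varepsilon_T,v_T]$, so they converge to $V$ as well.

For the converse, take $x^T=(x_1,\dots,x_{T-1},z_T)$ in case (a), and the initial segment of $x$ in the other cases. The objective values have upper limit at most $V$, so these vectors are $\varepsilon_T$-optimal with $\varepsilon_T\to0$. Also $\bar x^T\to x$ componentwise. By the assertion about subsequences, the convergence is strong. □

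Applied to Example a, parts (a) and (c) give the convergence theorems of [1] without the summability hypothesis. In part (b), the choice $N_T=T$ is eventually admissible and requires no knowledge of $M$ or $\delta$.

A fixed taper length must, however, depend on the costs. In Example d, take $N$ even and $t=T+N/2$. A unit started at time $t$ contributes

$$(1+\varepsilon)\omega_t-8\omega_{t+1}+16\omega_{t+2}=\omega_t(\varepsilon-2/N)$$

to $G_{T,N}$. Thus $W_{T,N}=-\infty$ for even $N<2/\varepsilon$.

**6.4 THEOREM. Rate.** *Suppose Assumptions 3.1, 3.3 and 3.7 hold, and put*

$$\theta=\frac{M+K}{M+K+c}<1.$$

*There is a constant $C$ such that, for all $T\ge2$ and $N\ge N_0$,*

$$|W_{T,N}-V|\le C\theta^T.$$

*If Assumption 3.2 is in force, so that $\psi=1+|\cdot|$, then also $0\le V-V_T\le C\theta^T$. If (3.8) holds, then also $0\le V^T-V\le C\theta^T$.*

PROOF. Fix $T$ and $N$. Consider the problems P and $Q_{T,N}$, together with $P_T$ and $P^T$ when their respective hypotheses hold. The value $v'$ of any of them satisfies

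$$v'\le S_m(x)+K\alpha^m\psi(x_m)\quad\text{for all }x\text{ and }1\le m<T. \tag{6.3}$$

For $V$ and $W_{T,N}$ this follows from (3.7) and (4.4). For $V_T$ use $V_T\le V$. For $V^T$ use $V^T\le V^{m+1}$ and (3.8). Taking $m=1$ and a fixed feasible trajectory, we see that all these values are at most a constant $C_0$ independent of $T$ and $N$.

Let $x$ be optimal for any one of the problems, with value $v$. Write $R_m=R_m(\bar x)$, reading $\bar x=x$ in the case of P. By (6.3), combined with (5.1) or (6.1),

$$v'-v+cR_m\le(M+K)\alpha^m\psi(x_m)=(M+K)(R_{m-1}-R_m)\qquad(1\le m<T).$$

Choosing $v'=v$ gives $R_m\le\theta R_{m-1}$. Also $cR_0\le C_0+M\psi(x_0)$. Choosing next $m=T-1$ and any $v'$, we obtain

$$v'-v\le(M+K)R_{T-2}\le\frac{M+K}{c}\big(C_0+M\psi(x_0)\big)\theta^{T-2}.$$

Since $v$ and $v'$ can be interchanged, the theorem follows. □

## 7. NECESSITY OF THE ASSUMPTIONS

Call a finite sublinear function $f$ on $\mathbb R^{2n}$ *regular* if, for every $x_0$, the problem with $f_t=f$ has an optimal solution in $\ell^1_n(\alpha)$, and the values $V_T$ formed with $h_T=f$ converge to $V$.

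The growth condition is not necessary for regularity itself: $f(y,z)=|y|$ is regular and violates (i) at $s=0$. It is exactly the condition for regularity to be stable.

Let $\rho$ be a proper lsc sublinear function, the support function of a nonempty closed convex set $D$. For $k>\operatorname{dist}(0,D)$, let $\rho_k$ be the support function of $D\cap\{|a|\le k\}$. Equivalently,

$$\rho_k(w)=\inf_{w'}\big(\rho(w')+k|w-w'|\big),$$

so that constraints are replaced by penalties of slope $k$.

**7.1 THEOREM.** *The function $\rho$ satisfies (i) and (ii) of Assumption 3.2 if and only if there are $k>\operatorname{dist}(0,D)$ and $\varepsilon>0$ such that $\rho_k+\langle a,\cdot\rangle$ is regular whenever $|a|\le\varepsilon$.*

PROOF. The sets $D$ and $D\cap\{|a|\le k\}$ have the same affine hull. Hence $\rho$ and all the functions $\rho_k+\langle a,\cdot\rangle$ have the same subspace $L$.

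Suppose (i) and (ii) hold. The continuous functions $\rho_k$ increase to $\rho$. By compactness, one of them has a positive minimum on $\{(sz,z):0\le s\le\alpha,\ |z|=1\}$, and this persists under small linear perturbations. The perturbed functions satisfy Assumption 3.2, so they are regular by Theorems 5.3 and 6.3(a).

Conversely, let $k$ and $\varepsilon$ be as stated.

*Condition (i).* Suppose $\rho_k(sz,z)\le0$ with $s\in[0,\alpha]$ and $|z|=1$. Put $f=\rho_k+\langle(0,-\varepsilon z),\cdot\rangle$. Then $f(sz,z)<0$, and by continuity we may assume $s>0$. From $x_0=z$, the trajectory $x_t=s^{-t}z$ has cost

$$\sum_{t\ge1}\alpha^{t-1}s^{-t}f(sz,z)=-\infty.$$

Every trajectory in $\ell^1_n(\alpha)$ has finite cost, so $f$ is not regular. This contradiction proves (i) for $\rho_k$, and hence for $\rho\ge\rho_k$.

*Condition (ii).* Let $f=\rho_k$. Apply (3.3) to $f$ at the factor $\alpha$, and remove the constant by homogeneity. This gives

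$$f(y,z)=\langle p,y-\alpha z\rangle+r(y,z),\qquad r\ge\eta\operatorname{dist}(\cdot,L).$$

Since $r(w)+r(-w)=0$ on $L$, the function $r$ vanishes exactly on $L$. The linear terms telescope to $\langle p,x_0\rangle$ in $F_T$, and also in $F$ on $\ell^1_n(\alpha)$.

Suppose $(sz,z)\in L+iL$ with $z\ne0$ and $|s|\le\alpha$. If $s\in[0,\alpha]$, taking real and imaginary parts contradicts (i). Hence $s\notin[0,\alpha]$. Multiplying $z$ by $i$ if necessary, assume $\operatorname{Re}z\ne0$. Put $\xi_t=\operatorname{Re}(s^{-t}z)$ and $x_0=\xi_0$.

All pairs $(\xi_{t-1},\xi_t)$ lie in $L$, and $\xi\notin\ell^1_n(\alpha)$. The latter is clear for real $s$, and otherwise follows from

$$\xi_{t+1}-\bar s^{-1}\xi_t=\tfrac12(s^{-1}-\bar s^{-1})s^{-t}z.$$

In $P_T$ choose $x_t=\xi_t$ for $t<T$ and $x_T=\operatorname{Re}\zeta$, where

$$\zeta=\frac{1-\alpha}{s-\alpha}\,s^{-(T-1)}z.$$

The argument of $h_T$ is then $\operatorname{Re}(s\zeta,\zeta)\in L$. All terms in $r$ vanish, so $V_T=\langle p,x_0\rangle$ for every $T$.

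Regularity now provides $x\in\ell^1_n(\alpha)$ with $F(x)=\langle p,x_0\rangle$. This forces $(x_{t-1},x_t)\in L$ for all $t$. By (i), $L$ contains no $(0,z')$ with $z'\ne0$, so $x=\xi$ by induction. This contradicts $\xi\notin\ell^1_n(\alpha)$. □

In the homogeneous Lipschitz case, with or without convexity, the valuation condition is likewise exactly what stable tapering requires.

**7.2 THEOREM.** *Let $f_t=f$ be Lipschitz on $\mathbb R^{2n}$ and positively homogeneous of degree one, and let $x_0=0$. Assumption 3.3 holds with $\psi=1+|\cdot|$ if and only if, for some $\varepsilon>0$, the problems $Q_{1,N}$ with cost $f^\varepsilon(y,z)=f(y,z)-\varepsilon|z|$ are bounded below for infinitely many $N$.*

PROOF. If Assumption 3.3 holds for $f$, it holds for $f^\varepsilon$ when $\varepsilon<\delta$, and Lemma 4.1 applies.

Conversely, homogeneity shows that the objectives of these problems are nonnegative. Let $C$ be a Lipschitz constant of $f$. We construct, for each $s\in[0,\alpha]$, a function $\mu_s$ of linear growth with

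$$\mu_s(y)\le f^\varepsilon(y,z)+s\mu_s(z). \tag{7.1}$$

Then $\lambda_s=\mu_s-\varepsilon/(1-s)$ satisfies (3.2) with $\delta_s=\varepsilon$.

Letting only the last state be nonzero gives $f^\varepsilon(0,z)\ge0$. Hence $\mu_0(y)=-C|y|$ works for $s=0$.

Now let $s>0$, and let $(y_j)_{j\ge0}$ be finitely supported with $y_0=0$. Put $\tau=\lfloor N(1-s/\alpha)\rfloor$, and set $x_t=0$ for $t<\tau$ and $x_{\tau+j}=y_j$. For large $N$ this trajectory returns to zero within the horizon. Divide its tapered cost by $\omega_{\tau+1}$ and let $N\to\infty$ through the given values. Since $\omega_{\tau+j}/\omega_{\tau+1}\to s^{j-1}$, we obtain

$$\sum_{j\ge1}s^{j-1}f^\varepsilon(y_{j-1},y_j)\ge0. \tag{7.2}$$

Define $\mu_s(y)$ as the infimum of this sum over finitely supported sequences with $y_0=y$. Prefixing a step gives (7.1). Moving to zero at once gives $\mu_s(y)\le C|y|$. Finally, (7.2) gives $f^\varepsilon(0,y)+s\mu_s(y)\ge0$, so $\mu_s(y)\ge-C|y|/s$. □
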